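# Spherical Reasoners without Coordinates: A Short Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A spherical fixed-point reasoner alternates a weight-tied network with a great-circle step toward its input. Zela et al. (2026) proved that, when this step is long enough, the loop has a unique fixed point that attracts every admissible state geometrically. Their proof constructs an auxiliary iteration in logarithmic coordinates and carries its convergence back to the sphere. We show that the recurrent map is itself a contraction, in ordinary Euclidean distance, on a spherical cap that contains its whole image. The geometry reduces to one trigonometric identity, and the theorem follows at full strength in a few lines, with an explicit threshold. The same cap gives a three-sentence proof of fixed-point existence. We also include a direct proof of local convergence under angular damping.

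## 1 Introduction

Equilibrium models compute by iterating a single network until its state settles (Bai et al., 2019; Movahedi et al., 2026). In the Spherical Fixed-Point Reasoners (SFPRM) of Zela et al. (2026), each token is a unit vector, and before each pass through the network it travels a fraction $\lambda$ of the arc to its input. The principal guarantee for this model is their Theorem 2: for $\lambda$ close to one, the loop converges to one fixed point from every state where it is defined.

A proof must settle two questions: *where does the loop contract*, and *in which distance*? Injection separates nearby states around the antipode of the input, so it has no global Lipschitz constant. Zela et al. therefore follow the *injected* states, which stay near the input, and measure them in logarithmic coordinates. This requires a pair of coordinate maps, a proof of their smoothness, an auxiliary recurrence, and a translation of each conclusion back to the original one.

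We follow the *outputs* of the network. They need not be near the input, but they keep a fixed distance from its antipode, and there injection has Lipschitz constant $O(1-\lambda)$. This gives:

(i) **A direct proof of global convergence.** One elementary lemma and the contraction principle, applied to the recurrent map itself, prove the theorem. The complete argument is Appendices A.1 and A.4.

(ii) **Explicit constants.** The threshold and the rate involve only two radii and a local Lipschitz constant of the network.

(iii) **The companion guarantees.** Existence and local convergence are also proved at full strength. No lemma of Zela et al. is assumed anywhere.

## 2 Related Work

**Convergence of looped models.** Movahedi et al. (2026) prove contraction and damping results for Euclidean states. The three spherical results below are due to Zela et al. (2026), and we know of no other proofs of them. From their global argument we keep two ideas: injection leaves every token within angle $(1-\lambda)\pi$ of its input, and the contraction principle supplies the fixed point. Table 1 shows what changes.

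*Table 1: The two proofs of global convergence. Here $f$ is the network and $\mathbf x$ the input.*

| | Zela et al. (2026, App. A.7) | This paper |
|---|---|---|
| Contracting map | $(1-\lambda)\operatorname{Log}_{\mathbf x}\circ f\circ\operatorname{Exp}_{\mathbf x}$ | the recurrent map |
| Geometry | $\operatorname{Exp}$, $\operatorname{Log}$, singular values of $D\operatorname{Exp}$, inverse function theorem | one expanded inner product |
| Regularity estimates | two coordinate versions of $f$ | $f$ itself |
| Transfer to the sphere | iterates, existence, uniqueness, rate | none |

**Geodesic contractions in positive curvature.** Moving points toward an anchor is a standard device in metric fixed-point theory. Piątek (2011) bounds its Lipschitz constant on triangles with sides at most $\pi/2$; see Leuştean and Nicolae (2013, Lemma 4.1). The closest precedent for our lemma is Bargetz et al. (2020, Lemma 3.3), who compare the law of haversines term by term before and after the move, on caps of radius $R<\pi/2$. We use the same comparison.

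A hemisphere is too small here, since the network may send the input to any angle below $\pi$. Using chords and the crude bound $\sin\varphi\le\varphi$ makes the comparison work for every $R<\pi$. The resulting factor $R/\sin R$ is the familiar distortion of the logarithm on a cap, which Espínola García and Tingley (2026) use for $R<\pi/2$. Applying Brouwer's theorem to a cap by stereographic projection is also standard (Bargetz et al., 2020, Proposition 5.4).

**Linearized stability.** The local result is a spherical case of Ostrowski's attraction theorem (Ortega and Rheinboldt, 1970, Section 10.1). Our linearization and eigenvalue calculation follow Movahedi et al. and Zela et al. We carry them out in the ambient space and finish with the classical device of passing to an iterate, which avoids a change of coordinates and an adapted norm.

## 3 Spherical Reasoners without Coordinates

### 3.1 Preliminaries

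**Notation.** A state of $T$ tokens is a point $\mathbf z=(z_1,\dots,z_T)$ of $\mathcal S=(\mathbb S^{d-1})^T\subset\mathbb R^{Td}$. All norms and Lipschitz constants are Euclidean, and $\angle(u,v)=\arccos\langle u,v\rangle$. Fix an input $\mathbf x\in\mathcal S$. The *admissible states* and the *cap* of radius $R\in(0,\pi)$ are
$$
\mathcal U=\{\mathbf z\in\mathcal S: z_t\ne-x_t\ \text{for all }t\},\qquad
\mathcal C_R=\{\mathbf z\in\mathcal S:\angle(z_t,x_t)\le R\ \text{for all }t\}.
$$
Each cap is a nonempty compact subset of $\mathcal U$. We take $d\ge2$, since for $d=1$ the only admissible state is $\mathbf x$ and the results are trivial.

**The recurrence.** For unit vectors at angle $\Omega\in(0,\pi)$ and $s\in[0,1]$, let
$$
\operatorname{Slerp}_s(u,v)=\frac{\sin((1-s)\Omega)}{\sin\Omega}\,u+\frac{\sin(s\Omega)}{\sin\Omega}\,v, \tag{1}
$$
and let $\operatorname{Slerp}_s(u,u)=u$. On states this operation acts token by token. Given a network $f:\mathcal S\to\mathcal S$ and $\lambda\in(0,1)$, the injection and the recurrent map are defined on $\mathcal U$ by
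$$
I(\mathbf z)=\operatorname{Slerp}_\lambda(\mathbf z,\mathbf x),\qquad F=f\circ I .
$$
Throughout, $a=1-\lambda$.

### 3.2 The injection estimate

Existence and global convergence use only the following two properties of injection, proved in Appendix A.1.

**Lemma 1 (Injection on a cap).** *We have $I(\mathcal U)\subseteq\mathcal C_{a\pi}$. For every $R\in(0,\pi)$,*
$$
\|I(\mathbf u)-I(\mathbf v)\|\le \frac{aR}{\sin R}\,\|\mathbf u-\mathbf v\|\qquad(\mathbf u,\mathbf v\in\mathcal C_R).
$$

Consequently, whenever $f$ maps $\mathcal C_{a\pi}$ into a cap $\mathcal C_R$, we have
$$
\mathcal U\ \xrightarrow{\ I\ }\ \mathcal C_{a\pi}\ \xrightarrow{\ f\ }\ \mathcal C_R\ \subseteq\ \mathcal U. \tag{2}
$$
The cap $\mathcal C_R$ is then invariant under $F$, contains every fixed point, and is entered by every orbit in one step.

### 3.3 Theoretical guarantees

The numbering of the three results matches that of Zela et al. (2026).

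**An invariant cap gives a fixed point.** Continuity is enough for existence, at any injection strength.

**Proposition 1 (Existence).** *Let $0<\lambda<1$. If $f$ is continuous on $\mathcal C_{a\pi}$ and $f(\mathcal C_{a\pi})\subseteq\mathcal U$, then $F$ has a fixed point.*

The proof (Appendix A.2) applies Brouwer's theorem to $F$ on the cap $\mathcal C_R$ of (2).

**Damping gives local convergence.** At a fixed point $\mathbf z^\star$, let $V=\{\mathbf h:\langle h_t,z_t^\star\rangle=0\text{ for all }t\}$ be the tangent space, and let $P$ be the orthogonal projection of $\mathbb R^{Td}$ onto $V$. Differentiability of $F$ at $\mathbf z^\star$, with Jacobian $J:V\to V$, means that
$$
F(\mathbf z^\star+\mathbf h)=\mathbf z^\star+JP\mathbf h+o(\|\mathbf h\|)\qquad(\mathbf z^\star+\mathbf h\in\mathcal S,\ \mathbf h\to0). \tag{3}
$$

**Theorem 1 (Local convergence).** *Let $F$ be differentiable at a fixed point $\mathbf z^\star$, and let $0<\eta\le1$. Assume that every eigenvalue $\zeta$ of $J$ satisfies*
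$$
\operatorname{Re}\zeta<1\qquad\text{and}\qquad \eta<\frac{2(1-\operatorname{Re}\zeta)}{|\zeta-1|^2}. \tag{4}
$$
*Put $G(\mathbf z)=\operatorname{Slerp}_\eta(\mathbf z,F(\mathbf z))$. There are $C>0$ and $q\in(0,1)$ such that, for all $\mathbf z_0$ close enough to $\mathbf z^\star$, the orbit $\mathbf z_i=G^i(\mathbf z_0)$ is defined and obeys $\|\mathbf z_i-\mathbf z^\star\|\le Cq^i\|\mathbf z_0-\mathbf z^\star\|$. On the domain of $G$, the fixed points of $G$ and $F$ coincide.*

The proof (Appendix A.3) shows that a fixed number of damped steps halves the error.

**Strong injection gives global convergence.** For the main theorem, $f$ and $\mathbf x$ are given and $\lambda$ is taken close to one.

**Theorem 2 (Global convergence).** *Let $f$ be continuously differentiable, or just Lipschitz, near $\mathbf x$, and let $f(\mathbf x)\in\mathcal U$. There is $\lambda_0\in(0,1)$, determined by $f$ and $\mathbf x$, such that the following holds for each $\lambda\in(\lambda_0,1)$. The map $F$ has exactly one fixed point $\mathbf z^\star$ in $\mathcal U$. For every $\mathbf z_0\in\mathcal U$, the orbit $\mathbf z_i=F^i(\mathbf z_0)$ is defined and*
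$$
\|\mathbf z_i-\mathbf z^\star\|\le2\sqrt T\,q^{\,i-1}\qquad(i\ge1),
$$
*where $q\in(0,1)$ does not depend on $\mathbf z_0$.*

The point of the proof (Appendix A.4) is that one radius $R$ serves in (2) for all small $a$. If $f$ is $L$-Lipschitz near $\mathbf x$, then $F$ has Lipschitz constant at most $aLR/\sin R$ on $\mathcal C_R$, and this tends to zero with $a$.

## 4 Conclusion

Injection is singular at the antipode of the input, but under strong injection the outputs of the network stay away from that singularity. On a cap containing them, the recurrent map contracts Euclidean distances. Existence, uniqueness and a uniform rate then follow together, with no auxiliary dynamics.

## A Proofs of the guarantees

Beyond elementary calculus, each result uses one textbook fact (Ortega and Rheinboldt, 1970).

- Proposition 1 uses Brouwer's theorem: a continuous self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point.
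- Theorem 1 uses the fact that $A^m\to0$ when all eigenvalues of a square matrix $A$ have modulus below one.
- Theorem 2 uses the contraction principle: a $q$-Lipschitz self-map of a nonempty closed subset of $\mathbb R^n$, with $q<1$, has exactly one fixed point.

### A.1 Injection on a cap

*Proof of Lemma 1.* Squared distances add over tokens, so it suffices to treat one token, with input $x$. Write a unit vector $u\ne-x$ as $u=\cos\alpha\,x+\sin\alpha\,e$, where $0\le\alpha<\pi$ and $e\perp x$ is a unit vector. Substituting into (1) and expanding $\sin(\lambda\alpha)=\sin(\alpha-a\alpha)$ gives
$$
\operatorname{Slerp}_\lambda(u,x)=\cos(a\alpha)\,x+\sin(a\alpha)\,e. \tag{5}
$$
This also holds when $\alpha=0$ or $\lambda=1$. The injected token makes angle $a\alpha\le a\pi$ with $x$, which proves the first claim.

For a second point $v=\cos\beta\,x+\sin\beta\,e'$, expand $\|u-v\|^2=2-2\langle u,v\rangle$ using $2\langle e,e'\rangle=2-\|e-e'\|^2$. The result is the law of haversines:
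$$
\|u-v\|^2=4\sin^2\frac{|\alpha-\beta|}{2}+\sin\alpha\,\sin\beta\,\|e-e'\|^2. \tag{6}
$$
By (5), the squared distance after injection is the same expression with $a\alpha,a\beta$ in place of $\alpha,\beta$. If $\alpha,\beta\le R$, all three angles in (6) lie in $[0,R]$. For $\varphi\in[0,R]$, concavity gives $\sin\varphi\ge(\varphi/R)\sin R$, so
$$
0\le\sin(a\varphi)\le a\varphi\le\frac{aR}{\sin R}\,\sin\varphi .
$$
Each term of (6) has two sine factors, so its new value is at most $(aR/\sin R)^2$ times its old one. ∎

### A.2 Fixed-point existence

*Proof of Proposition 1.* The set $f(\mathcal C_{a\pi})$ is a compact subset of $\mathcal U$, so it lies in $\mathcal C_R$ for some $R\in(0,\pi)$. By Lemma 1, $F$ maps $\mathcal C_R$ continuously into itself. Token-wise stereographic projection, $\cos\alpha\,x_t+\sin\alpha\,e\mapsto\tan(\alpha/2)\,e$, is a homeomorphism from $\mathcal C_R$ onto a product of closed Euclidean balls, so Brouwer's theorem gives a fixed point. ∎

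### A.3 Local convergence under damping

*Proof of Theorem 1.* By (5), $\operatorname{Slerp}_\eta(u,v)$ makes angle $(1-\eta)\angle(u,v)$ with $v$. As $\eta>0$, it equals $u$ exactly when $u=v$. This proves the claim about fixed points.

Let $\mathbf z=\mathbf z^\star+\mathbf h\in\mathcal S$. By (3), each angle $\Omega=\angle(z_t,F(\mathbf z)_t)$ is $O(\|\mathbf h\|)$, so $G$ is defined near $\mathbf z^\star$. For $s=\eta$, the coefficients in (1) are $1-\eta+O(\Omega^2)$ and $\eta+O(\Omega^2)$. Hence
$$
G(\mathbf z)=\mathbf z^\star+A\mathbf h+o(\|\mathbf h\|),\qquad A=(1-\eta)\operatorname{Id}+\eta JP. \tag{7}
$$
On $V^\perp$, the matrix $A$ is multiplication by $1-\eta\in[0,1)$. On $V$ its eigenvalues are $1+\eta(\zeta-1)$, and (4) gives
$$
|1+\eta(\zeta-1)|^2=1-\eta\bigl(2(1-\operatorname{Re}\zeta)-\eta|\zeta-1|^2\bigr)<1.
$$
We may therefore fix $m\ge1$ with $\|A^m\|<1/2$.

Composing (7) gives $G^j(\mathbf z)=\mathbf z^\star+A^j\mathbf h+o(\|\mathbf h\|)$ for $0\le j\le m$. So there are $\delta,M>0$ such that, whenever $\|\mathbf h\|\le\delta$, these iterates are defined and
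$$
\|G^j(\mathbf z)-\mathbf z^\star\|\le M\|\mathbf h\|\quad(0\le j<m),\qquad
\|G^m(\mathbf z)-\mathbf z^\star\|\le\tfrac12\|\mathbf h\|.
$$
The second bound lets us restart every $m$ steps. Thus $\|\mathbf z_i-\mathbf z^\star\|\le M2^{-\lfloor i/m\rfloor}\|\mathbf z_0-\mathbf z^\star\|$ whenever $\|\mathbf z_0-\mathbf z^\star\|\le\delta$. Take $C=2M$ and $q=2^{-1/m}$. ∎

### A.4 Global convergence under strong injection

*Proof of Theorem 2.* If $f$ is $C^1$ near $\mathbf x$, it is Lipschitz near $\mathbf x$: precompose it with token-wise normalization and apply the mean value inequality on a small Euclidean ball.

Choose $R$ with $\max_t\angle(f(\mathbf x)_t,x_t)<R<\pi$. For a small enough $r\in(0,\pi)$, the network is $L$-Lipschitz on $\mathcal C_r$ for some $L>0$ and, by continuity, maps $\mathcal C_r$ into $\mathcal C_R$. Set
$$
\lambda_0=1-\min\Bigl\{\frac r\pi,\ \frac{\sin R}{LR}\Bigr\}\in(0,1).
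$$
For $\lambda\in(\lambda_0,1)$ we have $a\pi<r$ and $q:=aLR/\sin R<1$. By Lemma 1,
$$
F(\mathcal U)\subseteq f(\mathcal C_r)\subseteq\mathcal C_R\subseteq\mathcal U,
\qquad\text{and $F$ is $q$-Lipschitz on }\mathcal C_R .
$$
So every orbit is defined and lies in $\mathcal C_R$ from step one, and every fixed point lies in $\mathcal C_R$. By the contraction principle there is exactly one such point $\mathbf z^\star$. Since $\mathcal S$ has diameter $2\sqrt T$,
$$
\|\mathbf z_i-\mathbf z^\star\|\le q^{\,i-1}\|\mathbf z_1-\mathbf z^\star\|\le2\sqrt T\,q^{\,i-1}\qquad(i\ge1).\qquad\blacksquare
$$

**Remark 1 (Antipodal starts).** If $z_{0,t}=-x_t$, injection along any great semicircle puts that token at angle $a\pi$ from $x_t$. Then $\mathbf z_1\in\mathcal C_R$ as before, so the same bound holds from every $\mathbf z_0\in\mathcal S$, whichever arcs are chosen.

**Remark 2 (The constant in Lemma 1).** Taking $\alpha=\beta=R$ and $e\ne e'$ in (6) gives the distance ratio $\sin(aR)/\sin R$. The constant $aR/\sin R$ is therefore exact to first order as $a\to0$, and no bound can stay finite as $R\to\pi$.

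## B Limitations

Like the original statements, these results concern exact interpolation. Theorem 1 assumes a fixed step size, and Theorem 2 treats the undamped loop under strong injection. Our threshold and that of Zela et al. involve different Lipschitz constants, and we do not claim that ours is always smaller or that trained models satisfy it.
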